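# A Short Proof of Overcomplete Tensor Decomposition via Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Prater, Shen, and Tang gave three deterministic conditions under which a decomposition of an $n\times n\times n$ tensor into $O(n^{17/16}/\operatorname{polylog}(n))$ rank-one terms is the only one that attains the tensor nuclear norm. We give a short, self-contained proof of their theorem by elementary linear algebra. The dual polynomial is examined only at its maximizers, where one scalar inequality replaces the analysis of the regions around the true factors. Under the same conditions, the proof allows $n^{5/4}/\operatorname{polylog}(n)$ terms, with explicit constants.**

## I. Introduction

A third-order tensor can determine its rank-one factors even when they are not orthogonal and outnumber the dimension. This accounts for much of the use of tensors in signal processing and learning [1]. Li, Prater, Shen, and Tang [2] proposed to find such an *overcomplete* decomposition by minimizing the total mass of a measure on a product of spheres. Their main theorem says that this convex program succeeds for up to $O(n^{17/16}/\operatorname{polylog}(n))$ factors in $\mathbb R^n$, provided the factors satisfy an incoherence bound, a spectral norm bound, and an isometry condition.

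The proof is outlined in [2] and carried out in [3]. Following work on super-resolution [4] and on symmetric tensors [5], it constructs a dual certificate of minimal energy. It then estimates the coefficient vectors of the certificate and bounds the dual polynomial separately on a far region, a near vertex region, and a near band region, using an angular parameterization for the last two. Kivva and Potechin [6, Sec. 1.2.3] reported a gap, for more than $n/\operatorname{polylog}(n)$ factors, in the version of [3] that they examined. They also proved recovery of up to $n^{3/2}/\operatorname{polylog}(n)$ independent *random* factors. Their argument uses the trace power method and does not cover the deterministic hypotheses of [2].

In this work, we keep the certificate of [2] and replace its analysis. Two observations suffice. First, the tangent spaces at the true rank-one terms are almost orthogonal, which places the certificate within $1/8$ of the sum of those terms in spectral norm. Second, the first-order condition at a maximizer of the dual polynomial forces the maximizer either to *equal* a true term or to be weakly correlated with all of them. In the latter case its value would be less than one, which is impossible. The proof needs no iteration, no partition of the spheres, and no result from [2], [3], or [6].

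Several ingredients have precedents. The view of the certificate as a correction of the sum of the true terms appears in [2], [3], and [6], and [6, Sec. 5] approximates the Gram matrix of its constraints for random factors. The summation map on tangent spaces is the one that governs the condition number of a decomposition [7]. Bounding the head of an expansion in spectral norm and its tail in Frobenius norm is a device from matrix completion [8]. Our last step is a standard $\ell_2\to\ell_3$ estimate of the kind used in [9] and [3]. Classifying critical points of large value is familiar from nonconvex tensor methods [10], [11]. Our contribution is the short deterministic estimates in Lemmas 1 and 2 and the dichotomy in Lemma 3.

Section II fixes the model and notation. Section III states the theorem and reduces it to the existence of a certificate. Section IV constructs and verifies the certificate, and Section V concludes.

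## II. Signal Model and Problem Setup

Let $\mathbb K=\mathbb S^{n-1}\times\mathbb S^{n-1}\times\mathbb S^{n-1}$ and $[r]=\{1,\dots,r\}$. The tensor to be decomposed is

$$T=\sum_{p=1}^r\lambda_pT_p,\qquad T_p=\mathbf u_p\otimes\mathbf v_p\otimes\mathbf w_p,\tag{1}$$

with $\lambda_p>0$ and $(\mathbf u_p,\mathbf v_p,\mathbf w_p)\in\mathbb K$. The factors form the columns of $U,V,W\in\mathbb R^{n\times r}$. The program of [2] ranges over non-negative Borel measures on $\mathbb K$:

$$\underset{\mu}{\text{minimize}}\ \mu(\mathbb K)\quad\text{subject to}\quad T=\int_{\mathbb K}\mathbf x\otimes\mathbf y\otimes\mathbf z\,d\mu.\tag{2}$$

Its value is the tensor nuclear norm $\|T\|_*$.

Changing the signs of two factors leaves their tensor product unchanged, so $T_p$ is represented by the four points of

$$\mathbb K_p=\{(\mathbf x,\mathbf y,\mathbf z)\in\mathbb K:\mathbf x\otimes\mathbf y\otimes\mathbf z=T_p\}.$$

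As in [3], uniqueness is understood up to this unavoidable ambiguity. We say that (1) *uniquely solves* (2) if the optimal measures are exactly those concentrated on $\bigcup_p\mathbb K_p$ with $\mu(\mathbb K_p)=\lambda_p$ for every $p$.

For a tensor $M$, write $M(\mathbf x,\mathbf y,\mathbf z)=\langle M,\mathbf x\otimes\mathbf y\otimes\mathbf z\rangle$. Let $M(\cdot,\mathbf y,\mathbf z)$ denote the vector representing this linear function of $\mathbf x$, and similarly in the other modes. The spectral norm $\|M\|=\max_{\mathbb K}|M(\mathbf x,\mathbf y,\mathbf z)|$ is at most the Frobenius norm $\|M\|_F$. For vectors $\|\cdot\|$ is the Euclidean norm, and for matrices and linear maps it is the operator norm. A prime denotes transposition and $\odot$ the Hadamard product.

## III. Main Theorem

The hypotheses are those of [2]. We write $\tau\ge1$ for a common upper bound on their polylogarithmic factors and $c_0\geq 0$ for their numerical constant.

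**Assumption I.** For all $p\ne q$,

$$\max\{|\langle\mathbf u_p,\mathbf u_q\rangle|,|\langle\mathbf v_p,\mathbf v_q\rangle|,|\langle\mathbf w_p,\mathbf w_q\rangle|\}\le\Delta:=\frac{\tau}{\sqrt n}.$$

**Assumption II.** The factor matrices satisfy

$$\max\{\|U\|,\|V\|,\|W\|\}\le1+c_0\sqrt{r/n}.$$

**Assumption III.** We have

$$\|(V'V)\odot(W'W)-I_r\|\le\delta:=\frac{\tau\sqrt r}{n},$$

and the same bound holds for the pairs $U,V$ and $U,W$.

**Theorem 1:** *Suppose Assumptions I, II, and III hold and*

$$\max\{r,n\}\le\frac{n^{5/4}}{12(1+c_0)^2\,\tau}.\tag{3}$$

*Then the decomposition (1) uniquely solves (2). In particular, $\|T\|_*=\sum_p\lambda_p$.*

If $c_0$ is constant, $\tau=\operatorname{polylog}(n)$, and $r=O(n^{17/16})$, then (3) holds for all large $n$. The main theorem of [2] is therefore a special case:

**Corollary 1** ([2, Theorem 1])**:** *Let Assumptions I, II, and III hold with $c_0$ constant and $\tau=\operatorname{polylog}(n)$. If $r=O(n^{17/16}/\operatorname{polylog}(n))$ and $n$ is large enough, then (1) uniquely solves (2).*

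We use the usual duality criterion [2, Proposition 1] and include its proof.

**Proposition 1:** *Suppose $T_1,\dots,T_r$ are linearly independent. Suppose also that, for some tensor $Q$, the dual polynomial $Q(\mathbf x,\mathbf y,\mathbf z)$ equals $1$ on $\bigcup_p\mathbb K_p$ and is less than $1$ elsewhere on $\mathbb K$. Then (1) uniquely solves (2).*

*Proof:* Every feasible $\mu$ satisfies

$$\mu(\mathbb K)\ge\int_{\mathbb K}Q(\mathbf x,\mathbf y,\mathbf z)\,d\mu=\langle Q,T\rangle=\sum_p\lambda_p,$$

with equality exactly when $\mu$ is concentrated on $\bigcup_p\mathbb K_p$. A measure concentrated there is feasible exactly when $\sum_p\mu(\mathbb K_p)T_p=T$. By linear independence, this means $\mu(\mathbb K_p)=\lambda_p$ for all $p$. ∎

As in [2], we look for $Q$ among the solutions of

$$Q(\cdot,\mathbf v_p,\mathbf w_p)=\mathbf u_p,\quad Q(\mathbf u_p,\cdot,\mathbf w_p)=\mathbf v_p,\quad Q(\mathbf u_p,\mathbf v_p,\cdot)=\mathbf w_p,\qquad p\in[r].\tag{4}$$

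These equations imply $\langle Q,T_p\rangle=1$. The rest of the proof has three steps:

1) The system (4) has a solution close to $Q_0:=\sum_pT_p$.
2) A maximizer of its dual polynomial is either a true term or weakly correlated with every true term.
3) The second alternative cannot occur.

## IV. Proof of the Main Theorem

Put $L=(1+c_0)\sqrt{\max\{r,n\}/n}$. Then $L\ge1$, and $\|U\|,\|V\|,\|W\|\le L$ by Assumption II. The only relations among the parameters that we need are

$$\delta\le\Delta L,\qquad \delta\sqrt r\le\tau L^2,\qquad \Delta L^2\le\Delta L^4\le\tau\Delta L^4\le\frac1{144}.\tag{5}$$

The first two follow from $r/n\le L^2$, and the final inequality is equivalent to (3).

### A. Construction of the Certificate

Let $\mathcal X_p$ be the tangent space to the set of rank-one tensors at $T_p$, that is, the space of tensors

$$X_p=\mathbf a_p\otimes\mathbf v_p\otimes\mathbf w_p+\mathbf u_p\otimes\mathbf b_p\otimes\mathbf w_p+\mathbf u_p\otimes\mathbf v_p\otimes\mathbf c_p\tag{6}$$

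with $\mathbf a_p,\mathbf b_p,\mathbf c_p\in\mathbb R^n$. By moving multiples of $T_p$ into the first term, we always take $\mathbf b_p\perp\mathbf v_p$ and $\mathbf c_p\perp\mathbf w_p$. The three terms are then orthogonal, so $\|X_p\|_F^2=\|\mathbf a_p\|^2+\|\mathbf b_p\|^2+\|\mathbf c_p\|^2$.

Let $\mathcal P_p$ be the orthogonal projection onto $\mathcal X_p$. Pairing an arbitrary tensor $M$ with (6) and applying the Cauchy–Schwarz inequality gives

$$\|\mathcal P_pM\|_F^2\le\|M(\cdot,\mathbf v_p,\mathbf w_p)\|^2+\|M(\mathbf u_p,\cdot,\mathbf w_p)\|^2+\|M(\mathbf u_p,\mathbf v_p,\cdot)\|^2.\tag{7}$$

The system (4) says that $Q-T_p\perp\mathcal X_p$, or equivalently $\mathcal P_pQ=T_p$, for all $p$.

On $\mathcal X_1\times\dots\times\mathcal X_r$, with the norm $\|\mathbf X\|_F^2=\sum_p\|X_p\|_F^2$, define the summation map $\mathcal S\mathbf X=\sum_pX_p$. Its adjoint is $\mathcal S^*M=(\mathcal P_pM)_{p\in[r]}$. Write $\mathcal S^*\mathcal S=I+\mathcal E$.

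**Lemma 1:** $\|\mathcal E\|\le3\Delta L^2$.

*Proof:* The map $\mathcal E$ is self-adjoint, and $\langle\mathbf X,\mathcal E\mathbf X\rangle=\sum_{p\ne q}\langle X_p,X_q\rangle$. Let $A,B,C$ have columns $\mathbf a_p,\mathbf b_p,\mathbf c_p$. Expanding by (6) produces nine sums, of two kinds.

Three sums pair terms of the same mode. The matrix $H=(V'V)\odot(W'W)-I_r$ has zero diagonal, so Assumption III gives

$$\Big|\sum_{p\ne q}\langle\mathbf a_p,\mathbf a_q\rangle\langle\mathbf v_p,\mathbf v_q\rangle\langle\mathbf w_p,\mathbf w_q\rangle\Big|=|\operatorname{tr}(AHA')|\le\delta\|A\|_F^2,$$

and likewise for $B$ and $C$.

Six sums pair terms of different modes. Assumption I and Cauchy–Schwarz give

$$\Big|\sum_{p\ne q}\langle\mathbf a_p,\mathbf u_q\rangle\langle\mathbf v_p,\mathbf b_q\rangle\langle\mathbf w_p,\mathbf w_q\rangle\Big|\le\Delta\|A'U\|_F\|V'B\|_F\le\frac{\Delta L^2}{2}\big(\|A\|_F^2+\|B\|_F^2\big),$$

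and likewise for the other five.

The nine bounds add up to $(\delta+2\Delta L^2)\|\mathbf X\|_F^2$, and $\delta\le\Delta L^2$ by (5). ∎

By (5), $\|\mathcal E\|\le1/2$. Hence $\|\mathcal S\|\le\sqrt{3/2}$ and $\|(I+\mathcal E)^{-1}\|\le2$. Moreover, $\mathcal S$ is injective, so $T_1,\dots,T_r$ are linearly independent.

**Lemma 2:** *The system (4) has a solution $Q$ with $\|Q-Q_0\|\le1/8$.*

*Proof:* Let $\mathbf Y$ be the residual of $Q_0$, with components $Y_p=\mathcal P_p(Q_0-T_p)$. Set

$$\mathbf Z=(I+\mathcal E)^{-1}\mathbf Y,\qquad Q=Q_0-\mathcal S\mathbf Z.$$

Then $\mathcal S^*Q=\mathcal S^*Q_0-\mathbf Y=(T_p)_{p\in[r]}$, which is (4). Since $\mathbf Z=\mathbf Y-\mathcal E\mathbf Z$,

$$Q-Q_0=-\mathcal S\mathbf Y+\mathcal S\mathcal E\mathbf Z.\tag{8}$$

With $H$ as above, $(Q_0-T_p)(\cdot,\mathbf v_p,\mathbf w_p)$ is the $p$th column of $UH$. We have $\|UH\|\le L\delta$ and $\|UH\|_F\le\|U\|_F\|H\|\le\sqrt r\,\delta$. The same bounds hold in the other two modes, so (7) and (5) yield

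$$\max_p\|Y_p\|_F\le\sqrt3\,\Delta L^2,\qquad\|\mathbf Y\|_F\le\sqrt3\,\tau L^2.$$

To bound the first term of (8), let $R=\mathbf x\otimes\mathbf y\otimes\mathbf z$ with $(\mathbf x,\mathbf y,\mathbf z)\in\mathbb K$. Introduce the correlations

$$\alpha_p=\langle\mathbf u_p,\mathbf x\rangle,\qquad\beta_p=\langle\mathbf v_p,\mathbf y\rangle,\qquad\gamma_p=\langle\mathbf w_p,\mathbf z\rangle.\tag{9}$$

Each of these three sequences has sum of squares at most $L^2$. By (7),

$$\|\mathcal P_pR\|_F\le\big(\beta_p^2\gamma_p^2+\alpha_p^2\gamma_p^2+\alpha_p^2\beta_p^2\big)^{1/2}\le\alpha_p^2+\beta_p^2+\gamma_p^2.$$

Therefore

$$|\langle\mathcal S\mathbf Y,R\rangle|\le\sum_p\|Y_p\|_F\|\mathcal P_pR\|_F\le\sqrt3\,\Delta L^2\cdot3L^2,$$

that is, $\|\mathcal S\mathbf Y\|\le3\sqrt3\,\Delta L^4$.

For the second term of (8), the Frobenius norm is enough:

$$\|\mathcal S\mathcal E\mathbf Z\|_F\le\sqrt{3/2}\cdot3\Delta L^2\cdot2\cdot\sqrt3\,\tau L^2=9\sqrt2\,\tau\Delta L^4.$$

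Since $3\sqrt3+9\sqrt2<18$, (5) gives $\|Q-Q_0\|\le18/144=1/8$. ∎

This $Q$ lies in the range of $\mathcal S$, so it is the minimal-energy solution of (4) chosen in [2].

### B. A Dichotomy for Maximizers

Let $(\mathbf x,\mathbf y,\mathbf z)$ be any maximizer of the dual polynomial of $Q$ on the compact set $\mathbb K$. Let $\sigma$ be the maximum value, and define the correlations by (9). By (4), $\sigma\ge1$. A nonzero linear function attains its maximum on the sphere in the direction of its gradient, so

$$Q(\cdot,\mathbf y,\mathbf z)=\sigma\mathbf x,\qquad Q(\mathbf x,\cdot,\mathbf z)=\sigma\mathbf y,\qquad Q(\mathbf x,\mathbf y,\cdot)=\sigma\mathbf z.\tag{10}$$

**Lemma 3:** *For each $p$, either $(\mathbf x,\mathbf y,\mathbf z)\in\mathbb K_p$ or $\max\{|\alpha_p|,|\beta_p|,|\gamma_p|\}\le2/7$.*

*Proof:* Fix $p$. The assumptions, (4), (10), and the bound of Lemma 2 are symmetric in the three modes, so we may assume $|\alpha_p|\ge|\beta_p|\ge|\gamma_p|$. If $|\gamma_p|=1$, then $\mathbf x\otimes\mathbf y\otimes\mathbf z=\pm T_p$. The sign is positive because $\sigma>0$, so the first alternative holds.

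Suppose $|\gamma_p|<1$. Write $\mathbf y=\beta_p\mathbf v_p+\tilde{\mathbf y}$ and $\mathbf z=\gamma_p\mathbf w_p+\tilde{\mathbf z}$. Then $\tilde{\mathbf y}\perp\mathbf v_p$, $\tilde{\mathbf z}\perp\mathbf w_p$, and $\|\tilde{\mathbf y}\|\|\tilde{\mathbf z}\|\le1-\gamma_p^2$. Take the inner product of the first equation of (10) with $\mathbf u_p$ and expand. The two mixed terms vanish by (4), leaving

$$\sigma\alpha_p=Q(\mathbf u_p,\mathbf y,\mathbf z)=\beta_p\gamma_p+Q(\mathbf u_p,\tilde{\mathbf y},\tilde{\mathbf z}).$$

The $p$th term of $Q_0$ vanishes at $(\mathbf u_p,\tilde{\mathbf y},\tilde{\mathbf z})$, so

$$|Q_0(\mathbf u_p,\tilde{\mathbf y},\tilde{\mathbf z})|\le\Delta\sum_{q\ne p}|\langle\mathbf v_q,\tilde{\mathbf y}\rangle\langle\mathbf w_q,\tilde{\mathbf z}\rangle|\le\Delta L^2\|\tilde{\mathbf y}\|\|\tilde{\mathbf z}\|.$$

Since $\Delta L^2+\|Q-Q_0\|\le\frac1{144}+\frac18<\frac17$, we obtain

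$$|\alpha_p|\le\sigma|\alpha_p|\le|\alpha_p||\gamma_p|+\tfrac17(1-\gamma_p^2).\tag{11}$$

Subtracting $|\alpha_p||\gamma_p|$ and dividing by $1-|\gamma_p|$ gives $|\alpha_p|\le(1+|\gamma_p|)/7\le2/7$. ∎

### C. Completion of the Proof

Suppose the maximizer lies in no $\mathbb K_p$. By Lemma 3, all its correlations are at most $2/7$ in absolute value.

Let $J=\{p:\alpha_p^2>2\Delta\}$ and $s=\sum_{p\in J}\alpha_p^2$. If $J$ is nonempty, $s$ is at most the largest eigenvalue of the Gram matrix of $\{\mathbf u_p\}_{p\in J}$. Bounding that eigenvalue by the largest absolute row sum gives

$$s\le1+|J|\Delta\le1+s/2.$$

Thus $s\le2$, which also holds if $J$ is empty. Summing over $J$ and its complement separately, and using (5),

$$\sum_p|\alpha_p|^3\le\frac27\,s+\sqrt{2\Delta}\,L^2\le\frac47+\frac{\sqrt2}{12}<\frac47+\frac18.$$

The same bound holds for the $\beta_p$ and the $\gamma_p$. By Lemma 2 and the arithmetic–geometric mean inequality,

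$$\sigma\le\frac18+\sum_p\alpha_p\beta_p\gamma_p\le\frac18+\frac13\sum_p\big(|\alpha_p|^3+|\beta_p|^3+|\gamma_p|^3\big)<\frac18+\frac47+\frac18<1.$$

This contradicts $\sigma\ge1$.

Hence every maximizer lies in $\bigcup_p\mathbb K_p$. The dual polynomial equals $1$ on that set by (4), so it is less than $1$ on the rest of $\mathbb K$. The $T_p$ are linearly independent by Lemma 1, and Proposition 1 proves Theorem 1. ∎

## V. Conclusions

The recovery theorem of Li, Prater, Shen, and Tang follows from the near orthogonality of the tangent spaces and the first-order condition at a maximizer of the dual polynomial. Inequality (11) does the work of the local analysis around the true factors. The shorter argument also raises the exponent in the admissible number of factors from $17/16$ to $5/4$ under unchanged assumptions. We do not know whether these deterministic assumptions suffice up to the exponent $3/2$ reached in [6] for random factors.
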